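\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\diff}{\mathrm d}
\newcommand{\calH}{\mathcal H}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calK}{\mathcal K}
\newcommand{\calQ}{\mathcal Q}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{Certifying the controllability index and the degree\\ of data-driven image representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An image representation of a controllable linear system can be computed from data by a staircase reduction of a matrix pencil. Its degree is the controllability index, which the reduction obtains from numerical rank decisions. We study the distance $d$ from a wide pencil with $N$ rows and norm at most one to the pencils that are uncontrollable or whose largest minimal index exceeds a given number. Let $\beta$ be the smallest singular value of the associated Sylvester matrix under optimal Kronecker-structured preconditioning, and let $\mu$ be the distance to uncontrollability. For complex perturbations we prove
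\[
\beta\le d\le 1280N^2\beta/\mu,\qquad d\le 36N\sqrt\beta .
\]
For real pencils these bounds hold with real perturbations if $1280N^2\beta\le\mu^2$. Semidefinite programming gives $\beta$ within a factor two in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves the exponent of $\mu$ or the square root, even for two inputs. Under a similar smallness condition, $\beta$ also estimates how far the range of the data Gramian can move before the degree of the image representation increases. Two examples show that the staircase reduction and time-scaled Sylvester matrices can misjudge $d$ by exponential factors.
\end{abstract}

\noindent\textbf{Key words.} data-driven systems, image representation, controllability index, staircase algorithm, matrix nearness, semidefinite programming

\smallskip
\noindent\textbf{MSC codes.} 93B05, 15A22, 65F35, 68Q17, 90C22

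\section{Introduction}

Data-driven methods describe a dynamical system through its measured trajectories. For linear time-invariant (LTI) systems they rest on the fundamental lemma \cite{Willems}. Its continuous-time version in \cite{SFRW} uses a Gramian of the data and their derivatives. From this Gramian, \cite{Othmane} computes an image representation for one output, and Reis, Schmitz, and Worthmann \cite{RSW} do so for any number of outputs. They show that the column degrees of the image matrix are the controllability indices, and they find them by a staircase reduction of a data pencil.

The staircase reduction \cite{VD79,Paige} makes a sequence of rank decisions. It is backward stable, but it may overlook a nearby pencil with a different structure \cite{EdelmanMa}. The possible changes of structure are classified in \cite{EEK}. The size of the perturbation that causes a given change is a separate question. For the loss of controllability, it is given by a singular value formula \cite{Eising} and can be computed efficiently \cite{Gu}. Bounds from staircase forms and from eigenvalue perturbation theory appear in \cite{Demmel,Boley}. Lower bounds from Sylvester matrices are used in \cite{BHM} for the distance to singularity and in \cite{VDD} for the robustness of minimal bases. See \cite{NP} for a recent survey of nearness problems. We know of no earlier method that estimates the distance to a larger controllability index within a factor polynomial in the dimension, even for systems far from uncontrollability. The preconditioner proposed in \cite{RSW} is meant to facilitate the rank decisions, but it comes without such a guarantee.

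In this paper, we determine how accurately this distance can be estimated in polynomial time. The preconditioner of \cite{RSW} weights the derivative orders by powers of a scalar. We allow an arbitrary positive definite weight on the coefficients of the Sylvester matrix. First, we prove that the optimally weighted smallest singular value determines the complex distance up to a factor $O(N^2)/\mu$, and hence up to a square root (Theorem~\ref{thm:main}). The real distance obeys the same bounds when this singular value is small compared with $\mu^2/N^2$. Second, we derive a polynomial-time test (Theorem~\ref{thm:alg}) and, under a similar smallness condition, two-sided bounds in terms of the range of the data Gramian (Theorem~\ref{thm:data}). Third, we show that improving the exponent of $\mu$ or the square root is NP-hard (Theorem~\ref{thm:hard}).

The results concern the largest controllability index, for any number of inputs. For two inputs it determines the whole list of indices. The remaining indices of systems with three or more inputs are not treated.

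Several ingredients are borrowed. The lower bound is the scaling bound for a repeated block from structured singular value analysis \cite{PD}; related singular value optimizations occur in \cite{KMNT}. We use Gaussian rounding of semidefinite programs \cite{NRT} and the small-ball method \cite{KM}. The trace of the identity in Lemma~\ref{lem:integral} is the degree formula for the vector bundle of a system \cite{MH}. Encoding subset sums by Vandermonde matrices is a known device, see \cite{CFGK}. The proof of Theorem~\ref{thm:data} restores structure in the manner of \cite{DLPV}. The main new step is the proof that controllability makes the rounding succeed.

Section~\ref{sec:problem} introduces the data pencil and the problem. Section~\ref{sec:distance} proves the two-sided bounds. Section~\ref{sec:cert} contains the test and its application to data. Section~\ref{sec:limits} gives the hardness result and two examples.

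\paragraph{Notation} The field $\F$ is $\R$ or $\C$, and $\col$ stacks matrices. We write $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a polynomial, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. For a pencil $P=sE-F$ we set $\|P\|=\|\col(E,F)\|$. The Kronecker block with right minimal index $\varepsilon$ is $\mathcal L_\varepsilon=s[\,0\ \ I_\varepsilon]-[\,I_\varepsilon\ \ 0\,]$. Further, $\calK_k(A,B)=[\,B\ \ AB\ \cdots\ A^{k-1}B\,]$.

\section{Data pencil and problem statement}\label{sec:problem}

Consider a minimal real system $\dot x=Ax+Bu$, $y=Cx+Du$ with $n$ states, $m\ge1$ inputs, and $p$ outputs. Let $L\ge2$ exceed its observability index. Let $\Gamma$ be the Gramian of $\col(y,u)$ and its first $L-1$ derivatives on an interval, with rows sorted by derivative order. Assume that $u$ is persistently exciting of order $L+n$, that is, the Gramian of $u,\dots,u^{(L+n-1)}$ is positive definite.

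A polynomial matrix is a \emph{minimal basis} if it has full column rank at every point of $\C$ and its highest-column-degree coefficient matrix has full column rank \cite{Forney}. For such an $M\in\R[s]^{(p+m)\times m}$, let $\calJ_j(M)$ be the span of the coefficients of the columns of $\col(M,sM,\dots,s^{j-1}M)$. This is the space of jets of length $j$ of the trajectories $M(\frac{\diff}{\diff t})h$. Put
\[
N=n+(L-1)m,
\]
and let $\mathfrak M$ be the set of minimal bases of this size with column degree sum $n$ and $\dim\calJ_{L-1}(M)=N$. By \cite[Sections 3 and 4]{RSW}, the system has an image matrix $M\in\mathfrak M$ whose column degrees are the controllability indices $\nu_1,\dots,\nu_m$, and $\im\Gamma=\calJ_L(M)$.

\paragraph{The normalized data pencil}
Let $S_0$ and $S_1$ delete the last and the first of the $L$ blocks of a jet. Let $U$ and $Y$ be orthonormal bases of $\calJ_L(M)$ and $\calJ_{L-1}(M)=S_0\calJ_L(M)$, and define
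\begin{equation}\label{eq:datapencil}
P_\Gamma=2^{-1/2}\,Y^\top(sS_0-S_1)U .
\end{equation}
This is the deflated data pencil of \cite{RSW} in orthonormal coordinates. It has size $N\times(N+m)$ and norm at most one. It is strictly equivalent to $\diag(\mathcal L_{\nu_j+L-1})_{j=1}^m$. The same holds for every $M\in\mathfrak M$ with column degrees $\nu_j$, as one sees by taking the coefficient vectors as bases.

\paragraph{Controllability and the largest index}
Let $P=sE-F$ be any $N\times(N+m)$ pencil over $\F$. For $\zeta$ in the unit sphere $\mathbb S\subset\C^2$ put $P_\zeta=\zeta_1E-\zeta_2F$, and define
\[
\mu(P)=\min_{\zeta\in\mathbb S}\sigma_N(P_\zeta)\le\|P\|.
\]
We call $P$ \emph{controllable} if $\mu(P)>0$. Its Kronecker form then consists of $m$ blocks $\mathcal L_\varepsilon$, and $\nu(P)$ denotes the largest $\varepsilon$. Otherwise we set $\nu(P)=\infty$.

Fix $1\le k\le N$. For $W\in\F^{(k+1)\times N}$ with rows $w_0,\dots,w_k$, let $Z_W$ and $R_W$ be the matrices with rows
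\[
[\,w_{j+1}\ \ -w_j\,]\qquad\text{and}\qquad w_{j+1}E-w_jF,\qquad j=0,\dots,k-1,
\]
respectively. Thus $R_W=Z_W\col(E,F)$. The map $W\mapsto R_W$ is multiplication of the row vector $(w_0,\dots,w_k)$ by the Sylvester matrix $\mathcal T_k$ of $P$. The following criterion is standard, cf.\ \cite[Corollary 3.9]{VDD}.

\begin{lemma}\label{lem:sylvester}
We have $\nu(P)>k$ if and only if $R_W=0$ for some $W\ne0$. For $P=[\,sI-A\ \ -B\,]$ this means $\rank\calK_k(A,B)<N$.
\end{lemma}

\begin{proof}
If $zP_\zeta=0$ with $z\ne0$, take $w_j=\zeta_1^j\zeta_2^{k-j}z$, or its real or imaginary part if $\F=\R$. If $\mu(P)>0$, it suffices to consider one block $\mathcal L_\varepsilon$. The equations then say that $w_j=(c_{j+1},\dots,c_{j+\varepsilon})$ for a sequence whose first $k$ and last $k$ terms vanish. It has $k+\varepsilon$ terms, so it can be nonzero exactly if $\varepsilon>k$. For a pair, the equations read $w_{j+1}=w_jA$ and $w_jB=0$ for $j<k$.
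\end{proof}

\paragraph{Problem statement}
We want to estimate
\[
d_k^{\F}(P)=\min\{\|\Delta\| : \Delta\text{ a pencil over }\F,\ \nu(P+\Delta)>k\}.
\]
This is the radius within which the decision ``the index is at most $k$'' stays correct. For a unit left singular vector $v$ of $P_\zeta$ belonging to $\sigma_N$, the pencil $\Delta=-(\bar\zeta_1s+\bar\zeta_2)vv^*P_\zeta$ destroys controllability and has norm $\sigma_N(P_\zeta)$. Moreover, $\mu$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:dmu}
d_k^{\C}(P)\le d_N^{\C}(P)=\mu(P).
\end{equation}
The case $k=N$ is thus the distance to uncontrollability. Applied to $(A^\top,C^\top)$, the same problem concerns the observability index, which determines the admissible jet lengths $L$.

\section{Distance to a larger index}\label{sec:distance}

Throughout this section, $\|P\|\le1$ and $\mu=\mu(P)$. We put
\[
\gamma=\gamma(k,N)=640(k+1)\sqrt{kN}\le1280N^2 .
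\]

\subsection{The preconditioned Sylvester matrix}

Define
\begin{equation}\label{eq:beta}
\beta_k(P)=\sup_{G\succ0}\ \min_{W\ne0}\frac{\|G^{1/2}R_W\|_{\rm F}}{\|G^{1/2}Z_W\|_{\rm F}},\qquad G\in\F^{k\times k}.
\end{equation}
For real $G$, the minimum is the smallest singular value of $(H^{-1/2}\otimes I)\mathcal T_k(G^{1/2}\otimes I)$, where $H=\diag(0,G)+\diag(G,0)$. A change of time scale, as in \cite{RSW}, corresponds to $G=\diag(1,c^2,\dots,c^{2k-2})$.

Let $\calQ_b(G)$ be the matrix of the Hermitian form
\[
W\mapsto\tr G\,(R_WR_W^*-b^2Z_WZ_W^*).
\]
It is linear in $G$, and $\beta_k>b$ holds if and only if $\calQ_b(G)\succ0$ for some $G\succ0$. If $P$ is real, then $G$ can be replaced by its real part, so $\beta_k$ does not depend on the field. Also, $\beta_k$ is $1$-Lipschitz in $P$.

We call finitely many matrices $W_\alpha$ over $\F$ a \emph{$(b,\eta)$-family} if $\sum_\alpha\|W_\alpha\|_{\rm F}^2=1$ and
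\begin{equation}\label{eq:family}
\sum_\alpha R_{W_\alpha}R_{W_\alpha}^*\preceq b^2\sum_\alpha Z_{W_\alpha}Z_{W_\alpha}^*+\eta^2I_k .
\end{equation}

\begin{lemma}\label{lem:dual}
We have $\beta_k\le d_k^\C$. For $b\ge0$, a $(b,0)$-family exists if and only if $b\ge\beta_k$.
\end{lemma}

\begin{proof}
If $\nu(P+\Delta)>k$, then Lemma~\ref{lem:sylvester} gives $W\ne0$ with $R_W=-Z_W\Delta$, where $\Delta$ is identified with its stacked coefficients. The quotient in \eqref{eq:beta} is then at most $\|\Delta\|$ for all $G$.

Given a $(b,0)$-family, multiply \eqref{eq:family} by $G$ and take traces. Some nonzero $W_\alpha$ has quotient at most $b$, so $\beta_k\le b$. Conversely, let $b\ge\beta_k$. The convex cone $\{\calQ_b(G):G\succ0\}$ contains no positive definite matrix. By separation, there is $X\succeq0$ of trace one with $\tr X\calQ_b(G)\le0$ for all $G\succ0$. A decomposition of $X$ into terms of rank one gives the family.
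\end{proof}

The task is to replace a family by a single matrix $W$. We do this with a random combination, which we analyze one frequency at a time.

\subsection{Two consequences of controllability}

Assume $\mu>0$. Let $\Pi_\zeta$ be the orthogonal projector onto $\ker P_\zeta$, and let $Q_\zeta=\bar\zeta_2E+\bar\zeta_1F$, so that $\|Q_\zeta\|\le1$. Integrals over $\mathbb S$ refer to the uniform probability measure.

\begin{lemma}\label{lem:integral}
We have $\int_{\mathbb S}Q_\zeta\Pi_\zeta Q_\zeta^*(P_\zeta P_\zeta^*)^{-1}\diff\zeta=I_N$. Every row vector $z\in\C^{1\times N}$ satisfies
\begin{equation}\label{eq:observe}
|z|\le\frac{\sqrt N}{\mu}\Bigl(\int_{\mathbb S}|zQ_\zeta\Pi_\zeta|^2\diff\zeta\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The integrand depends only on $\lambda=\zeta_1/\zeta_2$, whose density on $\C$ is $\pi^{-1}(1+|\lambda|^2)^{-2}$. Write $P=\lambda E-F$ and $\Pi=I-P^*(PP^*)^{-1}P$. Since $F\Pi=\lambda E\Pi$, the integral equals
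\[
\frac1\pi\int_\C E\Pi E^*(PP^*)^{-1}\,\diff\operatorname{Re}\lambda\,\diff\operatorname{Im}\lambda .
\]
The function $\Phi(\lambda)=EP^*(PP^*)^{-1}$ is smooth, and $\partial\Phi/\partial\bar\lambda=E\Pi E^*(PP^*)^{-1}$. As $E$ has full row rank, $\lambda\Phi(\lambda)\to I$ for $\lambda\to\infty$. By Stokes' theorem, the integral is the limit of $\frac1{2\pi i}\oint\Phi\,\diff\lambda$ over large circles, which is $I$.

Put $B_\zeta=\Pi_\zeta Q_\zeta^*(P_\zeta P_\zeta^*)^{-1/2}$. The trace of the identity gives $\int\|B_\zeta\|_{\rm F}^2\diff\zeta=N$. Further,
\[
z=\int_{\mathbb S}(zQ_\zeta\Pi_\zeta)\,B_\zeta\,(P_\zeta P_\zeta^*)^{-1/2}\diff\zeta .
\]
The last factor has norm at most $1/\mu$, and the Cauchy--Schwarz inequality yields \eqref{eq:observe}.
\end{proof}

Let $\calH_j$ be the space of complex homogeneous polynomials of degree $j$ in $(s,t)$. We identify $W$ with the linear map $w:\calH_k\to\C^{1\times N}$ given by $w(s^jt^{k-j})=w_j$. For $y\in\calH_{k-1}$, identified with its row of coefficients,
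\[
yZ_W=[\,w(sy)\ \ -w(ty)\,],\qquad yR_W=w(sy)E-w(ty)F .
\]
The linear forms $\ell_\zeta=\zeta_2s-\zeta_1t$ and $\ell'_\zeta=\bar\zeta_1s+\bar\zeta_2t$ arise from $(s,t)$ by a unitary change of variables. They satisfy $sE-tF=\ell'_\zeta P_\zeta+\ell_\zeta Q_\zeta$, so that
\begin{equation}\label{eq:rotate}
yR_W=w(\ell'_\zeta y)P_\zeta+w(\ell_\zeta y)Q_\zeta .
\end{equation}

Given a $(b,\eta)$-family, let $W=\sum_\alpha g_\alpha W_\alpha$ with independent real standard normal $g_\alpha$. Define Hilbert seminorms on $\calH_k$ and $\calH_{k-1}$ by
\[
\|x\|_0^2=\E|w(x)|^2,\qquad \|y\|_1^2=\E|yZ_W|^2=\|\ell_\zeta y\|_0^2+\|\ell'_\zeta y\|_0^2,
\]
where the last equality holds for every $\zeta$. Then \eqref{eq:family} reads
\begin{equation}\label{eq:residual}
\E|yR_W|^2\le b^2\|y\|_1^2+\eta^2|y|^2\qquad(y\in\calH_{k-1}).
\end{equation}

\begin{lemma}\label{lem:division}
If $b\le\mu/2$, then for all $\zeta\in\mathbb S$, $y\in\calH_{k-1}$, and $x\in\calH_k$,
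\[
\|y\|_1\le\frac4\mu\|\ell_\zeta y\|_0+\frac{2\eta}\mu|y|,\qquad \|x\|_0\ge\bigl((\mu/8)^k-\eta\bigr)|x| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rotate} and \eqref{eq:residual}, $\mu\|\ell'_\zeta y\|_0\le b\|y\|_1+\eta|y|+\|\ell_\zeta y\|_0$. Since $\mu\le1$, we get
\[
\mu\|y\|_1\le2\|\ell_\zeta y\|_0+\tfrac\mu2\|y\|_1+\eta|y|,
\]
which is the first claim.

For the second claim, scale $x$ to be a product of $k$ linear forms of norm one. Each of them is some $\ell_\zeta$, and any partial product has coefficient norm at most $2^{k/2}$. By the first claim, replacing one factor by $s$ or $t$ changes a seminorm $a$ into at most $(4/\mu)(a+2^{k/2}\eta/2)$. After $k$ replacements, we find that every monomial has seminorm at most $(4/\mu)^k(\|x\|_0+2^{k/2}\eta)$. By the normalization of the family, some monomial has seminorm at least $(k+1)^{-1/2}\ge2^{-k/2}$. Thus $\|x\|_0\ge2^{k/2}((\mu/8)^k-\eta)$, and $|x|\le2^{k/2}$ finishes the proof.
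\end{proof}

\subsection{Two-sided bounds}

\begin{proposition}\label{prop:round}
Let $\mu>0$ and $\gamma b\le\mu^2$, and let $W$ be the random combination of a $(b,0)$-family. With probability at least $1/4$, the matrix $Z_W$ has full row rank and the pencil $\Delta$ with stacked coefficients $-Z_W^+R_W$ satisfies
\[
\|\Delta\|\le\frac{\gamma b}{4\mu},\qquad \nu(P+\Delta)>k .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:division}, $\|\cdot\|_0$ and $\|\cdot\|_1$ are norms. Let $\langle\cdot,\cdot\rangle$ be the inner product of $\|\cdot\|_0$, and put $\phi_\zeta(x)=w(x)Q_\zeta\Pi_\zeta$.

\emph{Step 1: $\phi_\zeta$ is almost of rank one.}
The forms vanishing at $\zeta$ make up the $k$-dimensional space $\ell_\zeta\calH_{k-1}$. For $x=\ell_\zeta y$, identity \eqref{eq:rotate} gives $\phi_\zeta(x)=yR_W\Pi_\zeta$. By \eqref{eq:residual} and Lemma~\ref{lem:division},
\[
\E|\phi_\zeta(x)|^2\le(4b/\mu)^2\|x\|_0^2\qquad(x\in\ell_\zeta\calH_{k-1}).
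\]
Let $e_\zeta$ be the normalized Riesz representer of evaluation at $\zeta$, and put $\sigma_\zeta=\phi_\zeta(e_\zeta)$. Orthogonal decomposition of $x\in\calH_k$ yields
\begin{equation}\label{eq:split}
\phi_\zeta(x)=\langle x,e_\zeta\rangle\sigma_\zeta+\psi_\zeta(x),
\end{equation}
where the random linear map $\psi_\zeta$ satisfies
\begin{equation}\label{eq:psi}
\E|\psi_\zeta(x)|^2\le(4b/\mu)^2\|x\|_0^2,\qquad \E\|\psi_\zeta\|^2\le k(4b/\mu)^2 .
\end{equation}
The second bound follows by summing over an orthonormal basis of $\ell_\zeta\calH_{k-1}$.

\emph{Step 2: a lower bound in the mean.}
Put $v_\zeta=\E|\sigma_\zeta|^2$ and $\|x\|_*^2=\int|\langle x,e_\zeta\rangle|^2v_\zeta\,\diff\zeta$. Apply \eqref{eq:observe} to $z=w(x)$, take the mean square, and use \eqref{eq:split} and \eqref{eq:psi}. This gives
\[
\|x\|_0\le\frac{\sqrt N}\mu\Bigl(\|x\|_*+\frac{4b}\mu\|x\|_0\Bigr).
\]
Since $4\sqrt N b\le\mu^2/2$, we obtain
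\begin{equation}\label{eq:mean}
\|x\|_*\ge\frac{\mu}{2\sqrt N}\|x\|_0 .
\end{equation}

\emph{Step 3: a lower bound for one sample.}
Let $x_0,\dots,x_k$ be orthonormal for $\|\cdot\|_*$, and put $K(\zeta)=v_\zeta\sum_i|\langle x_i,e_\zeta\rangle|^2$. Then
\begin{equation}\label{eq:leverage}
\int K(\zeta)\,\diff\zeta=k+1,\qquad |\langle x,e_\zeta\rangle|^2v_\zeta\le K(\zeta)\|x\|_*^2 .
\end{equation}
Let $\theta=1/(14(k+1))$, and let $\mathcal B$ be the random set of those $\zeta$ with $|\sigma_\zeta|^2<\theta^2v_\zeta$.

The vector $\sigma_\zeta$ is centered Gaussian in a real Euclidean space. If $\lambda_i$ are the eigenvalues of its covariance, then for $a>0$,
\[
\E e^{-a|\sigma_\zeta|^2}=\prod_i(1+2a\lambda_i)^{-1/2}\le(1+2av_\zeta)^{-1/2}.
\]
For $v_\zeta>0$, Markov's inequality with $a=1/(2\theta^2v_\zeta)$ gives $\mathbb P(\zeta\in\mathcal B)\le\sqrt e\,\theta$. For $v_\zeta=0$ this probability is zero. Hence $\E\int_{\mathcal B}K\le\sqrt e/14<1/8$. By Markov's inequality, each of the following three events has probability at least $3/4$:
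\[
\int_{\mathcal B}K\,\diff\zeta\le\frac12,\qquad
\int\|\psi_\zeta\|^2\diff\zeta\le\frac{64kb^2}{\mu^2},\qquad
|yR_W|\le2\sqrt k\,b\|y\|_1\ \text{ for all }y .
\]
For the third event, sum \eqref{eq:residual} over an orthonormal basis of $\calH_{k-1}$. From now on suppose that all three events occur.

By \eqref{eq:leverage}, the set $\mathcal B$ carries at most half of the integral defining $\|x\|_*^2$. Therefore $\int|\langle x,e_\zeta\rangle\sigma_\zeta|^2\diff\zeta\ge\theta^2\|x\|_*^2/2$ for every $x$. Since $|\phi_\zeta(x)|\le|w(x)|$, it follows from \eqref{eq:split} and \eqref{eq:mean} that
\[
|w(x)|\ge\Bigl(\frac{\mu}{40(k+1)\sqrt N}-\frac{8\sqrt k\,b}{\mu}\Bigr)\|x\|_0
\ge\frac{\mu}{80(k+1)\sqrt N}\|x\|_0 .
\]

\emph{Step 4: the perturbation.}
Apply the last inequality to $x=sy$ and $x=ty$. It shows that $Z_W$ has full row rank, and with the third event it gives
\[
|yR_W|\le160(k+1)\sqrt{kN}\,\frac b\mu\,|yZ_W|\qquad\text{for all }y .
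\]
Thus $\|Z_W^+R_W\|\le\gamma b/(4\mu)$. Finally, $R_W+Z_W\Delta=0$, so Lemma~\ref{lem:sylvester} applies to $P+\Delta$.
\end{proof}

\begin{theorem}[Distance to a larger index]\label{thm:main}
Let $P$ be an $N\times(N+m)$ pencil over $\F$ with $\|P\|\le1$, and let $1\le k\le N$. Then
\[
\beta_k\le d_k^\C,\qquad \mu\,d_k^\C\le\gamma\beta_k,\qquad d_k^\C\le\sqrt{\gamma\beta_k}\le36N\sqrt{\beta_k}.
\]
If $\mu>0$ and $\gamma\beta_k\le\mu^2$, then
\[
\beta_k\le d_k^\F\le\frac{\gamma\beta_k}{4\mu}\le\frac\mu4,
\]
and the distance is attained at a controllable pencil.
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:dual}. If $\mu=0$, then $d_k^\C=0$. If $\mu>0$ and $\gamma\beta_k\le\mu^2$, apply Proposition~\ref{prop:round} to a $(\beta_k,0)$-family. The resulting perturbation is over $\F$, and perturbations of norm below $\mu$ preserve controllability. This proves all claims in this case. If $\gamma\beta_k>\mu^2$, both upper bounds for $d_k^\C$ follow from \eqref{eq:dmu}.
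\end{proof}

\section{Certified rank decision and image representation}\label{sec:cert}

\subsection{A polynomial-time test}

The supremum in \eqref{eq:beta} ranges over arbitrarily ill-conditioned weights. Lemma~\ref{lem:division} shows that polynomially many digits nevertheless suffice.

\paragraph{Algorithm 1: Test of the largest index}
Given rational $P$ with $\|P\|\le1$, an integer $1\le k\le N$, and a rational tolerance $0<\varepsilon\le1/2$:
\begin{enumerate}
\item Put $\eta=\frac\varepsilon2(\varepsilon/4)^k$.
\item Compute $\hat\lambda\in[\lambda_*-\eta^2,\lambda_*]$, where
$\lambda_*=\max\{\lambda_{\min}(\calQ_\varepsilon(G)):G\succeq0,\ \tr G=1\}$.
\item Accept if $\hat\lambda>0$, and reject otherwise.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Algorithm~1 runs in time polynomial in the bit length of its input. If it accepts, then $\beta_k>\varepsilon$, so every pencil within distance $\varepsilon$ of $P$ is controllable with largest index at most $k$. If it rejects, then $\beta_k<2\varepsilon$, so that
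\[
d_k^\C\le51N\sqrt\varepsilon,\qquad \mu\,d_k^\C\le2\gamma\varepsilon .
\]
In particular, $\beta_k$ can be computed within a factor two in polynomial time.
\end{theorem}

\begin{proof}
Step~2 maximizes a concave Lipschitz function over the positive semidefinite matrices of trace one. The required accuracy has polynomially many digits, so the ellipsoid method takes polynomial time \cite{GLS}. If $\hat\lambda>0$, then $\calQ_\varepsilon(G)\succ0$ for some $G\succeq0$, and by continuity for some $G\succ0$. Hence $\beta_k>\varepsilon$.

If the algorithm rejects, then $\lambda_*\le\eta^2$. The minimax theorem gives $X\succeq0$ of trace one with $\tr X\calQ_\varepsilon(G)\le\eta^2\tr G$ for all $G\succeq0$, that is, an $(\varepsilon,\eta)$-family. Suppose that $\beta_k\ge2\varepsilon$. Then $\mu\ge2\varepsilon$ by \eqref{eq:dmu}, and Lemma~\ref{lem:division} gives
\[
\|y\|_1\ge\|sy\|_0\ge\tfrac12(\varepsilon/4)^k|y|=(\eta/\varepsilon)|y| .
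\]
By \eqref{eq:residual}, the family is a $(\sqrt2\,\varepsilon,0)$-family, contrary to Lemma~\ref{lem:dual}. So $\beta_k<2\varepsilon$, and Theorem~\ref{thm:main} gives the bounds.

Finally, $\beta_k=0$ is decided by the exact rank of $\mathcal T_k$. Otherwise the choice $G=I$ shows that $\log(1/\beta_k)$ is polynomially bounded. It then suffices to halve $\varepsilon$, starting from $1/2$, until the algorithm accepts.
\end{proof}

\subsection{Degree of the data-driven image representation}

A perturbed data pencil need not have the shift structure of a jet. We now show that this structure can be restored at polynomial cost. As in \cite{PC}, we compare behaviors through subspaces. The gap between two subspaces is the norm of the difference of their orthogonal projectors. For $0\le k\le n$, define
\[
\rho_k=\inf\{\operatorname{gap}(\im\Gamma,\calJ_L(\tilde M)):\tilde M\in\mathfrak M,\ \deg\tilde M>k\}.
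\]
The competing behaviors are real and controllable and have the same order and number of inputs. No partition of their variables into inputs and outputs is prescribed.

\begin{theorem}[Robustness of the degree]\label{thm:data}
Under the assumptions of Section~\ref{sec:problem}, put
\[
k'=k+L-1,\quad \beta=\beta_{k'}(P_\Gamma),\quad \mu=\mu(P_\Gamma),\quad \gamma'=4L\sqrt N\,\gamma(k',N).
\]
Then $\rho_k\ge\beta$. If $\gamma'\beta\le\mu^2$, then $\rho_k\le\gamma'\beta/\mu$.
\end{theorem}

\begin{proof}
Let $\tilde M\in\mathfrak M$ have degree above $k$ and gap $\theta<1$. The orthogonal projection $\tilde U$ of $U$ onto $\calJ_L(\tilde M)$ is a basis of that space, and $\|\tilde U-U\|\le\theta$. Replacing $U$ by $\tilde U$ in \eqref{eq:datapencil} changes the pencil by at most $\theta$. The new pencil is a square matrix times a pencil with largest index $\deg\tilde M+L-1>k'$, so its value of $\nu$ exceeds $k'$. Hence $\theta\ge\beta$. As $\beta\le1$, the lower bound follows.

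For the upper bound, write $\sqrt2P_\Gamma=sE-F$, so that $S_0U=YE$ and $S_1U=YF$. Theorem~\ref{thm:main} gives a real controllable pencil $s\tilde E-\tilde F$ with largest index above $k'$, at a distance
\[
\delta\le\frac{\gamma(k',N)\beta}{2\mu}\le\frac1{8L\sqrt N}
\]
from $sE-F$. The blocks $Y_0,\dots,Y_{L-2}$ of $Y$ solve
\begin{equation}\label{eq:shift}
Y_{j+1}E-Y_jF=0,\qquad j=0,\dots,L-3 .
\end{equation}

We claim that the linear map on the left of \eqref{eq:shift} has a right inverse of norm at most $L$ in the Frobenius norm. This is void for $L=2$. For $L\ge3$, the map acts row by row, and its adjoint sends a polynomial vector $v$ of degree at most $L-3$ to $(sE-F)v$. Put $V=Uv$. Then $|V|=|v|$ and $|(sE-F)v|=|(sS_0-S_1)V|$. Let $V_{i,j}$ be block $j$ of the coefficient of $s^i$. The coefficients of $(sS_0-S_1)V$ are the differences $V_{i-1,j}-V_{i,j+1}$ for $0\le i,j\le L-2$, where $V_{-1,j}=V_{L-2,j}=0$. Each diagonal of $(V_{i,j})$ has fewer than $L$ entries and is recovered from these differences by summation from one of its ends. Hence $|V|\le L|(sS_0-S_1)V|$, which proves the claim.

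Replacing $(E,F)$ by $(\tilde E,\tilde F)$ changes the map by at most $\sqrt2\delta\le1/(2L)$. The perturbed map thus has a right inverse of norm at most $2L$. Since $\|Y\|_{\rm F}=\sqrt N$, the perturbed equations \eqref{eq:shift} have a solution $\tilde Y$ with $\|\tilde Y-Y\|\le3L\sqrt N\delta$. These equations say that there is a matrix $\tilde U$ with $S_0\tilde U=\tilde Y\tilde E$ and $S_1\tilde U=\tilde Y\tilde F$. It satisfies
\[
\|\tilde U-U\|\le2\|\tilde Y-Y\|+\delta\le7L\sqrt N\delta\le\tfrac78\gamma'\beta/\mu<1 .
\]
In particular, $\tilde U$ and $\tilde Y$ are injective.

Let $\tilde N(s)$ be a real minimal basis of $\ker(s\tilde E-\tilde F)$. From $(sS_0-S_1)\tilde U\tilde N=0$ we get $\tilde U\tilde N=\col(\tilde M,s\tilde M,\dots,s^{L-1}\tilde M)$ for some $\tilde M$. As $\tilde U$ is injective, $\tilde M$ is a minimal basis whose column degrees are those of $\tilde N$ minus $L-1$. Their sum is $n$ and their maximum exceeds $k$. By the Kronecker form, the coefficients of $\tilde N$ span $\R^{N+m}$. Thus $\calJ_L(\tilde M)=\im\tilde U$, and $\calJ_{L-1}(\tilde M)=\im\tilde Y\tilde E$ has dimension $N$. So $\tilde M\in\mathfrak M$, and its gap is at most $\|\tilde U-U\|$.
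\end{proof}

\section{Computational limits and examples}\label{sec:limits}

We first show that the two exponents in Theorem~\ref{thm:alg} are optimal among all polynomial-time methods, unless $\mathrm P=\mathrm{NP}$. We then compare $\beta_k$ with the usual tests.

\subsection{Hardness of better estimates}

The following problem is NP-hard: given distinct nonzero integers $\xi_1,\dots,\xi_q$ and $2\le r<q$, do some $r$ of them have sum zero? Indeed, consider exact cover of $\{1,\dots,3r\}$ by distinct three-element sets $C_1,\dots,C_q$, which is NP-complete \cite{GJ}. It reduces to our problem by
\[
\xi_i=r\sum_{e\in C_i}(q+1)^e-\sum_{e=1}^{3r}(q+1)^e .
\]

Fix an integer $J\ge1$ and an instance. We write $a\lesssim b$ if $a\le2^{\pi}b$, where $\pi$ is a polynomial in the length of the instance that depends only on $J$. Put
\[
H=qJ,\qquad k=qH,\qquad N=2k-rH+1,\qquad \chi(s)=\prod_{i=1}^q(s^H-\xi_i).
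\]
Identify $\C^N$ with the polynomials modulo $s^N$, and let $A_0$ be multiplication by $s$. Define
\[
\mathcal I=\{iH+j:0\le i\le r-2,\ 0\le j<J\},\qquad \mathcal V=\operatorname{span}\{s^a:a\in\mathcal I\cup\{rH\}\}.
\]

\begin{lemma}\label{lem:gadget}
For a positive instance, there is a real $f=s^{rH}+\sum_{i\le r-2}f_is^{iH}$ with $|f|\lesssim1$ and $\rank\calK_k(A_0,[\,\chi\ f\,])<N$. For a negative instance, $\sigma_N(\calK_k(A_0,[\,\chi\ f\,]))\gtrsim1$ for all $f\in\mathcal V$ with $|f|=1$.
\end{lemma}

\begin{proof}
For a positive instance, let $f$ be the product of the $r$ factors $s^H-\xi_i$ of a solution. Its coefficient of $s^{(r-1)H}$ vanishes. The polynomials $s^j\chi$ and $s^jf$ with $j<k$ are multiples of $f$ of degree below $2k$. They span a space of dimension at most $2k-rH<N$.

Now take a negative instance. The set $\Lambda$ of the $k$ roots of $\chi$ splits into $q$ classes $\{\lambda:\lambda^H=\xi_i\}$. The roots satisfy $1\le|\lambda|\lesssim1$. Distinct roots satisfy $|\lambda-\lambda'|\gtrsim1$: either they are vertices of the same regular $H$-gon, or $|\lambda^H-\lambda'^H|\ge1$. Consequently, every square Vandermonde matrix formed from distinct roots and consecutive exponents below $2k$ has an inverse of norm $\lesssim1$.

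We first claim that every $\Lambda'\subset\Lambda$ with $rH$ elements satisfies
\begin{equation}\label{eq:eval}
\max_{\lambda\in\Lambda'}|f(\lambda)|\gtrsim1 .
\end{equation}
At least $r$ classes contain $J$ or more elements of $\Lambda'$, because $(r-1)H+q(J-1)<rH$. Write $f(s)=\sum_{j<J}s^jf_j(s^H)$ with $f_j\in\operatorname{span}\{1,\xi,\dots,\xi^{r-2},\xi^r\}$. For each of these $r$ classes, a Vandermonde inversion gives $|f_j(\xi_i)|\lesssim\max_{\Lambda'}|f|$ for all $j$. The integer matrix with the $r$ rows $(1,\xi_i,\dots,\xi_i^{r-2},\xi_i^r)$ has determinant
\[
\Bigl(\sum_i\xi_i\Bigr)\prod_{i<i'}(\xi_{i'}-\xi_i)\ne0 .
\]
Its inverse has norm $\lesssim1$, which proves \eqref{eq:eval}.

Let $z=(z_0,\dots,z_{N-1})$ be a unit row vector and $\delta=|z\calK_k(A_0,[\,\chi\ f\,])|$. Set $z_i=0$ for $i\ge N$. Choose $c=(c_\lambda)_{\lambda\in\Lambda}$ with $z_i=\sum_\lambda c_\lambda\lambda^i$ for $i<k$. The sequence $z$ obeys the recursion with characteristic polynomial $\chi$ for $k$ steps, with errors at most $\delta$. Hence
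\begin{equation}\label{eq:modes}
\Bigl|z_i-\sum_\lambda c_\lambda\lambda^i\Bigr|\lesssim\delta\qquad(0\le i<2k),
\end{equation}
and in particular $1\lesssim|c|+\delta$.

Let $\Lambda'$ consist of $rH$ roots with the largest values $|c_\lambda|$, and let $c_*$ be the least of these values. The $rH-1$ indices $N\le i<2k$ in \eqref{eq:modes} give a Vandermonde system for the $rH-1$ largest coefficients. It yields $|c|\lesssim c_*+\delta$. The columns $s^jf$ and \eqref{eq:modes} give $|\sum_\lambda c_\lambda f(\lambda)\lambda^j|\lesssim\delta$ for $j<k$. Thus $|c_\lambda f(\lambda)|\lesssim\delta$ for all $\lambda$, and \eqref{eq:eval} implies $c_*\lesssim\delta$. Altogether, $1\lesssim\delta$.
\end{proof}

\begin{theorem}[Optimality of the exponents]\label{thm:hard}
Fix $0<\alpha<1/2$ and $\F\in\{\R,\C\}$. The following tasks are NP-hard for controllable pencils $P=\frac12[\,sI-A\ \ -B\,]$ with real rational entries, two inputs, and $\|P\|\le1$.
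\begin{enumerate}
\item[(a)] Given $k$ and $\varepsilon$, distinguish $d_k^\F\le\varepsilon$ from $d_k^\F\ge2^N\varepsilon^{1/2+\alpha}$.
\item[(b)] Given $k$ with $\gamma\beta_k\le\mu^2$, compute $\hat d$ with $\hat d\le d_k^\F\le2^N\mu^{-1+\alpha}\hat d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $J=\lceil3/\alpha\rceil$. Let $h(iH+j)=J-j$ on $\mathcal I$ and $h=0$ elsewhere. For parameters $0<\tau<1$ and $0<\eta\le\tau^{J+1}$, put $T=\diag(\tau^{h(a)})_{a=0}^{N-1}$ and
\[
A=\tau TA_0T^{-1},\qquad B=T\,[\,c_0\chi\ \ \ \eta s^{rH}\,],
\]
where $1/c_0$ is the sum of the moduli of the coefficients of $\chi$. Since $h(a+1)\ge h(a)-1$, we have $\|A\|\le1$. Both columns of $B$ have norm at most one, so $\|P\|\le1$. The constants implied below do not depend on $\tau$ and $\eta$.

For a positive instance, replace $s^{rH}$ in $B$ by the polynomial $f$ of Lemma~\ref{lem:gadget}. As $h(iH)=J$ for $i\le r-2$, this shows
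\begin{equation}\label{eq:yes}
d_k^\R\lesssim\eta\tau^J .
\end{equation}
For every instance, setting the second column of $B$ to zero shows $d_k^\R\le\eta$, since $k<N$.

Next, consider a complex perturbation $\Delta$ of norm $\delta\le1/4$. Write $2(P+\Delta)=s\tilde E-\tilde F$ and multiply from the right by the inverse of $\col(\tilde E,[\,0\ \ I_2\,])$. The result is the pencil of a pair at distance at most $12\delta$ from $[\,A\ \ B\,]$. Undoing the scalings by $T$, $\tau$, $c_0$, and $\eta$ gives a pair $(A',[\,b_1\ b_2\,])$ with the same index, such that
\[
\|A'-A_0\|+|b_1-\chi|\lesssim\delta\tau^{-J-1},\qquad b_2=f+e .
\]
Here $f\in\mathcal V$ has coefficient one at $s^{rH}$ and collects the errors in the positions $\mathcal I$. The other positions are not amplified by $T^{-1}$, so $|e|\le12\delta/\eta$.

Since $\chi(0)\ne0$, the integer matrix $\calK_N(A_0,\chi)$ is nonsingular, and its inverse has norm $\lesssim1$. On the unit neighborhoods of the pairs in question, the Kalman matrices have Lipschitz constants $\lesssim1$. So $(A',b_1)$ is controllable unless $\delta\gtrsim\tau^{J+1}$. For a negative instance, divide $b_2$ by $|f|\ge1$ and apply Lemma~\ref{lem:gadget}. The matrix $\calK_k(A',[\,b_1\ b_2\,])$ has full row rank unless $\delta\gtrsim\eta$. Therefore
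\begin{equation}\label{eq:no}
\mu\gtrsim\tau^{J+1}\ \text{ for all instances},\qquad d_k^\C\gtrsim\eta\ \text{ for negative instances}.
\end{equation}

Choose $\tau=2^{-\pi}$ with a polynomial $\pi$ so large that $2^N$, $\gamma$, and the constants in \eqref{eq:yes} and \eqref{eq:no} are at most $\tau^{-1/4}$. For (a), take $\eta=\tau^{J+1}$ and $\varepsilon=\tau^{2J}$. Positive instances have $d_k^\F\le\varepsilon$. Negative instances have
\[
d_k^\F\ge\tau^{J+5/4}\ge2^N\tau^{J+2}\ge2^N\varepsilon^{1/2+\alpha}.
\]
For (b), take $\eta=\tau^{2J+4}$. Then $\gamma\beta_k\le\gamma\eta\le\mu^2$. The bounds for negative and positive instances differ by a factor at least $\tau^{-J+1/2}$, whereas
\[
2^N\mu^{-1+\alpha}\le\tau^{-(1-\alpha)J-3/2}\le\tau^{-J+3/2}.
\]
So $\hat d$ decides the instance. In both cases the data have polynomial bit length.
\end{proof}

\subsection{Examples}

Both examples consist of chains $Ae_j=a_je_{j+1}$, $Ae_n=0$, $B=e_1$ with $1\ge a_1\ge\dots\ge a_{n-1}\ge1/2$. We use $P=[\,sI-A\ \ -B\,]$, which has norm at most $\sqrt2$.

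Such a chain is robustly controllable. Let $z$ be a unit row vector and $\delta=|zP(\lambda)|$, so that $|z_1|\le\delta$. If $a_j\ge|\lambda|$, then $|z_{j+1}|\le|z_j|+2\delta$. If $a_j<|\lambda|$, then $|z_j|\le|z_{j+1}|+2\delta$ and $|z_n|\le2\delta$. As the weights are monotone, all $|z_j|$ are at most $2n\delta$. Use this for $|\lambda|\le2$, and use $\delta\ge|\lambda|-1$ otherwise. The result is
\[
\mu\ge\tfrac15n^{-3/2},
\]
and the same bound holds for direct sums of chains of length $n$.

\paragraph{The staircase reduction}
Take two chains of length $n\ge2$, one with basis $e_j$ and weights $1$, the other with basis $e'_j$ and weights $1/2$. Every nonzero singular value met in the staircase reduction equals $1$ or $1/2$. For any tolerance below $1/2$, the reduction reports the indices $(n,n)$.

Now let $\varepsilon=2^{-(n-1)/2}$. Replace the second column of $B$ by $e'_1+\varepsilon e_2$, and set $Ae_n=-\varepsilon e'_n$. Then
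\[
A^{n-1}(e'_1+\varepsilon e_2)=(2^{-(n-1)}-\varepsilon^2)e'_n=0,
\]
so $\calK_n$ is singular. Hence $\beta_n\le d_n^\R\le2^{-(n-1)/2}$. The bound $\beta_n$ detects this exponentially small change of the index, and the staircase gives no sign of it.

\paragraph{Time scaling}
Take one chain of length $N=2n+1$ whose first $n$ weights are $1$ and whose other weights are $1/2$. Let $k=N$ and $G=\diag(1,c^2,\dots,c^{2k-2})$. For $c\le\sqrt2$, choose $w_j=2^{-j}e_{N-j}^\top$ for $0\le j\le n$. For $c\ge\sqrt2$, choose $w_{N-j}=e_{j+1}^\top$ for $0\le j\le n$. All other rows are zero.

In both cases only row $n$ of $R_W$ is nonzero. The quotient in \eqref{eq:beta} is at most $(c/2)^n$ in the first case and $c^{-n}$ in the second. Thus no time scale certifies a radius above $2^{-n/2}$. The true radius is $d_N^\C=\mu\ge\frac15N^{-3/2}$, and Theorem~\ref{thm:main} shows that a general weight $G$ certifies a radius that is inverse polynomial in $N$.

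\end{document}
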